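# LEAST FAVOURABLE TWO-POINT PRIORS IN LIPSCHITZ MODELS: A CRITERION FOR DOUBLING OR EVEN CONVEX LOSSES AND SHARP INTERVAL LENGTHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameter $\theta\in[\theta_0,\theta_0+m]$ is estimated in a model which is Lipschitz in total variation. For convex losses which are doubling near zero or even, we give necessary and sufficient conditions for a prior on the two endpoints to be least favourable, for all small $m$, in every such model. For the loss $|\theta-a|^p$ with $p\ge2$, such a prior is least favourable in every model with Lipschitz constant $K$ if and only if $Km\le p/(p+2^{p-1})$. Examples follow.

*Mathematics Subject Classification*: Primary 62C20; Secondary 62C10, 62F15.

*Key words and phrases*: minimax estimator, least favourable prior, bounded parameter, convex loss, total variation.

## 1. Introduction

On a short parameter interval the minimax estimator is often Bayes with respect to a prior carried by the two endpoints. We call such a prior a *two-point prior*. Casella and Strawderman [5] proved this for a normal mean under squared error. General families were treated by DasGupta [6] for squared error, by Bischoff [2] and Eichenauer-Herrmann and Ickstadt [9] for $L_p$-losses, and by van Eeden and Zidek [7] for scale-invariant squared error. A survey is given in [11].

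Classes of convex losses were studied by Eichenauer-Herrmann and Fieger [8], Bader and Bischoff [1] and Boratyńska [4]. Our starting point is [4, Theorem 2]. There the loss is $h(c(\theta)(\theta-a))$ with $h\in C^3$, $h''>0$ and $c\in C^2$, and the densities have two dominated derivatives in $\theta$. The conclusion holds for lengths below an unspecified $M_0$. Some restriction on the loss is needed: under absolute error, Bischoff and Fieger [3] found models in which no two-point prior is least favourable, whatever the length. As far as we know, the earlier results for classes of losses give only sufficient conditions.

We assume only that the model is Lipschitz in total variation. Among convex losses which are doubling near zero or even, we determine exactly those for which the conclusion holds in all such models (Theorem 2). No smoothness or strict convexity is assumed. We then find the best $M_0$ valid for all models with a given Lipschitz constant $K$: exactly for power losses with $p\ge2$, and asymptotically as $K\to\infty$ for the losses of [4] (Theorem 3). Convex losses which are neither doubling nor even remain unclassified.

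The usual proofs, as in [4] and [7], show that the risk is convex in $\theta$. Here it need not be, and we compare it directly with its endpoint values. Total variation was used to control the risk in the normal model in [12].

Let $\Theta_m=[\theta_0,\theta_0+m]$ and let $X\in\mathcal X$ have distribution $P_\theta$. Estimators take values in $\Theta_m$. The loss always satisfies:

**L1.** $L(\theta,a)=h(c(\theta)(\theta-a))$, where $c:[\theta_0,\infty)\to(0,\infty)$ is locally Lipschitz.

**L2.** $h:\mathbb R\to[0,\infty)$ is convex and vanishes only at $0$.

For Theorem 2 we also need one of the following:

**L3** (doubling). There is $D$ such that $h(2x)\le Dh(x)$ for all $x$ near $0$.

**L3′** (even). $h(-x)=h(x)$ and $c\equiv1$.

A family is called *$K$-Lipschitz*, $K>0$, if it satisfies:

**F.** $\|P_\theta-P_{\theta'}\|\le K|\theta-\theta'|$, where $\|P-Q\|=\sup_U|P(U)-Q(U)|$.

Suppose that, off a fixed null set, the densities are differentiable in $\theta$ with derivative bounded by an integrable $g_1$, as in [4]. Then **F** holds with $K=\frac12\int g_1$. Condition **F** also admits families whose support depends on $\theta$.

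We rescale by $\theta=\theta_0+mt$ and $a=\theta_0+md$, with $t,d\in[0,1]$. We write $P_t$, $E_t$, $c_t$, $\ell(t,d)=h(mc_t(t-d))$ and $R(t,d)=E_t\ell(t,d(X))$, and usually suppress $X$. Put
$$\lambda=Km,\quad \ell_i(d)=\ell(i,d),\quad H_0=\ell_0(1),\quad H_1=\ell_1(0),\quad H=H_0+H_1 .$$
By **F**, $|E_t\phi-E_s\phi|\le\lambda|t-s|\sup\phi$ for every $\phi\ge0$. By **L1**, there is $\kappa$ such that $c_t/c_s\le1+\kappa m|t-s|$ for small $m$.

Let $V=\inf_d\max\{R(0,d),R(1,d)\}$, and call an estimator attaining $V$ an *endpoint rule*. Let $\Pi_\beta$ put masses $\beta$ and $1-\beta$ at the left and right endpoints. Every $\Pi_\beta$ has Bayes risk at most $V$. We call a family *bad on $\Theta_m$* if some prior has Bayes risk greater than $V$. In that case no two-point prior is least favourable.

The following facts are standard.

**THEOREM 1.**

(a) *Endpoint rules exist. For some $\beta$, every endpoint rule $d$ is Bayes for $\Pi_\beta$ and has $R(0,d)=R(1,d)=V$. If $V>0$, then $0<\beta<1$.*

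(b) *If an endpoint rule has $R(t,d)\le V$ for all $t$, then it is minimax and $\Pi_\beta$ is least favourable.*

(c) *If $\mathcal X$ is finite and there is $t$ such that $R(t,d)>V$ for every endpoint rule, then the family is bad.*

*Proof.* The estimators form a weakly compact convex subset of $L^2(P_0+P_1)$. The two endpoint risks are convex and norm continuous, so $V$ is attained. Separate the convex set of pairs lying above some $(R(0,d),R(1,d))$ from the quadrant $(-\infty,V)^2$. This gives $\beta$ with $\beta R(0,d)+(1-\beta)R(1,d)\ge V$ for all $d$. If $V>0$, the constant rules $0$ and $1$ show that $0<\beta<1$. Now (a) and (b) follow. In (c), the minimax risk over $\{0,t,1\}$ exceeds $V$ by compactness, and separation in $\mathbb R^3$ gives the required prior. ∎

For an endpoint rule, **F** gives
$$(1-t)E_t\ell_0(d)+tE_t\ell_1(d)\le V+t(1-t)\lambda H.\tag{1.1}$$
Integration against $P_0\wedge P_1$, whose mass is at least $1-\lambda$, gives
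$$2V\ge(1-\lambda)\min_{[0,1]}(\ell_0+\ell_1).\tag{1.2}$$

## 2. Main results

For $x>0$ let $h_\pm(x)=h(\pm x)$. Primes denote right derivatives. Put
$$\varepsilon_\pm(x)=x\,\frac{h_+(x)+h_-(x)}{h_\pm(x)},\qquad \varepsilon=\varepsilon_++\varepsilon_-,$$
$$Q_C(x)=\frac{h_+'(x)}{h_+'(Cx\varepsilon_+(x))}\cdot\frac{h_-'(x)}{h_-'(Cx\varepsilon_-(x))}.$$
Consider the following conditions as $x\downarrow0$:

**A.** $(Q_C(x)-1)/\varepsilon(x)\to\infty$ for every $C>0$.

**B.** Under **L3**, $\varepsilon(x)\to0$. Under **L3′**, $h(2x)/h'(x)\to0$.

Condition **A** says that $h$ is not too nearly linear on both sides of $0$. Condition **B** says that it is not too asymmetric, or not too flat. If **L3** and **L3′** both hold, both forms of **B** are true. For even $h$ we have $\varepsilon_\pm(x)=2x$, and **A** becomes
$$\frac1x\left(\frac{h'(x)}{h'(Cx^2)}-1\right)\to\infty\quad\text{for every }C>0.\tag{2.1}$$

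**THEOREM 2.** *Assume **L1**, **L2** and either **L3** or **L3′**. The following are equivalent:*

(i) *For every $K$ there is $M_0>0$ such that, for every $m<M_0$ and every $K$-Lipschitz family on $\Theta_m$, each endpoint rule is minimax and is Bayes for a least favourable two-point prior.*

(ii) *For every Lipschitz family on an interval $\Theta_M$ and all sufficiently small $m$, some two-point prior is least favourable on $\Theta_m$.*

(iii) *Conditions **A** and **B** hold.*

If $h\in C^2$ and $h''(0)>0$, then **L3** holds, $\varepsilon_\pm(x)\sim2x$ and $Q_C(x)\to\infty$. Thus Theorem 2 contains [4, Theorem 2].

**THEOREM 3.** *Assume **L1** and **L2**.*

(i) *Let $\theta\mapsto L(\theta,a)-k\theta^2/2$ be convex on $\Theta_m$ for each $a\in\Theta_m$, and let*
$$2K\,[L(\theta_0,\theta_0+m)+L(\theta_0+m,\theta_0)]\le km .$$
*Then in every $K$-Lipschitz family each endpoint rule is minimax and a two-point prior is least favourable.*

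(ii) *For $L(\theta,a)=|\theta-a|^p$ with $p\ge2$, this conclusion holds in every $K$-Lipschitz family if and only if*
$$Km\le\frac{p}{p+2^{p-1}}.$$

(iii) *If $h,c\in C^2$ and $h''(0)>0$, then the largest $M_0=M_0(K)$ in Theorem 2(i) satisfies $2KM_0(K)\to1$ as $K\to\infty$.*

Lemmas 1–3 give the sufficiency in Theorem 2, Lemmas 4–6 the necessity, and Lemma 7 is the inequality behind Theorem 3(ii). For $0<x<1$ let $S_\pm(x)=\ell_0'(x\pm)/|\ell_1'(x\pm)|$.

**LEMMA 1.** *Let $V>0$, let $d$ be an endpoint rule and let $x,y\in(0,1)$. Suppose that $d\le x$ on an event $U$ with $P_1(U)>0$, and $d\ge y$ on an event $U'$ with $P_0(U')>0$. Then*
$$\frac{S_-(y)}{S_+(x)}\le\frac{P_0(U)P_1(U')}{P_1(U)P_0(U')}\le\Big(1+\frac{\lambda}{P_1(U)}\Big)\Big(1+\frac{\lambda}{P_0(U')}\Big).$$

*Proof.* Raising $d$ by a small constant on $U$ cannot lower the Bayes risk. By convexity of $\ell_0$ and $\ell_1$ this gives
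$$\beta P_0(U)\ell_0'(x+)\ge(1-\beta)P_1(U)|\ell_1'(x+)|.$$
Lowering $d$ on $U'$ gives
$$\beta P_0(U')\ell_0'(y-)\le(1-\beta)P_1(U')|\ell_1'(y-)|.$$
Eliminate $\beta$ and use **F**. ∎

Put $G=\min(H_0,H_1)$. Under **L3**, for $z=c_0m/2$ and small $m$,
$$\varepsilon_-(z)\asymp mH/H_0,\qquad\varepsilon_+(z)\asymp mH/H_1,\qquad\varepsilon(z)\asymp mH/G,\tag{2.2}$$
with constants depending only on $h$ and $c$.

**LEMMA 2.** *Assume **L3**, **A** and **B**. If $m$ is small enough, depending only on $h,c,K$, then every endpoint rule has $R(t,d)\le V$ for all $t$.*

*Proof.* Implied constants depend only on $h,c,K$. Let $W(d)=(1-d)\ell_0(d)+d\ell_1(d)$, so that $0\le W\le H$. For $t\le d$, $d>0$ and $\kappa m\le1$,
$$\frac{c_t(d-t)}{c_0d}\le(1+\kappa mt)(1-t/d)\le1 .$$
Convexity of $h$ therefore gives $\ell(t,d)\le(1-t/d)\ell_0(d)+\kappa mt(1-t)H$. Also
$$(1-t/d)\ell_0=(1-t)\ell_0+t\ell_1-tW/d.$$
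Together with the symmetric argument for $t\ge d$, this shows that
$$\ell(t,d)\le(1-t)\ell_0(d)+t\ell_1(d)-t(1-t)[W(d)-\kappa mH].$$
By (1.1) and **F**,
$$R(t,d)\le V-t(1-t)[E_0W-(2K+\kappa)mH].$$
Suppose that $R(t,d)>V$ for some $t$. Then $E_0W$ and $E_1W$ are at most $C_1mH$, where $C_1=3K+\kappa$.

By (1.2) and **L3** we have $V\gtrsim G$, and by **B** and (2.2) we have $mH=o(G)$. For a constant $N$, define $x,y$ by $\ell_0(x)=\ell_1(y)=NmH$. By **L3**, $x<1/4$ and $y>3/4$ for small $m$. Convexity gives $1-y\ge NmH/H_1$, so
$$E_0[\ell_0(d);d<y]\le E_0W/(1-y)\le C_1H_1/N .$$
Next, $W\ge\ell_0/2$ on $[0,1/2]$ and $W\ge NmH/2$ on $(1/2,y)$. Hence also
$$E_0[\ell_0(d);d<y]\le2C_1mH+2C_1H_0/N .$$
For a large fixed $N$ and small $m$, the smaller of these two bounds is at most $V/2$. Since $E_0\ell_0(d)=V$, we get
$$P_0(d\ge y)\ge V/(2H_0)\gtrsim G/H.$$
In the same way $P_1(d\le x)\gtrsim G/H$. Lemma 1 and (2.2) now give
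$$\frac{\ell_0'(y-)}{\ell_0'(x+)}\cdot\frac{|\ell_1'(x+)|}{|\ell_1'(y-)|}\le1+O(\varepsilon(z)).\tag{2.3}$$

Both factors are at least $1$, so both are at most $2$ for small $m$. Therefore
$$DNmH\ge\ell_0(2x)\ge x\ell_0'(x+)\ge x\ell_0'(y-)/2\ge x\ell_0(y)/2\gtrsim xH_0 .$$
Thus $x=O(\varepsilon_-(z))$, and likewise $1-y=O(\varepsilon_+(z))$. Moreover $mc_0y>z$ and $mc_1(1-x)>z$. So the left side of (2.3) is at least $Q_C(z)$ for a suitable constant $C$. For small $m$ this contradicts **A**. ∎

**LEMMA 3.** *The assertion of Lemma 2 also holds under **L3′**, **A** and **B**.*

*Proof.* Let $g(x)=h(mx)$ and $\rho=g(1/2)$. By (1.2) and the constant rule $1/2$, we have $(1-\lambda)\rho\le V\le\rho$. Jensen's inequality gives $E_0d\le1/2\le E_1d$, and so
$$1/2-\lambda\le E_0d\le1/2.\tag{2.4}$$
By symmetry assume $0<t\le1/2$. Then
$$R(t,d)\le E_0g(|d-t|)+\lambda t\,g(1-t).\tag{2.5}$$

*Case 1: $g(1-t)\ge8\rho$.* Put $\psi(d)=g(d)-g((d-t)_+)$. Convexity gives $\psi(d)\ge tg(d)$, so $E_0\psi\ge tV$. Markov's inequality gives $P_1(d<t)\le V/g(1-t)\le1/8$. Hence, for $\lambda\le1/24$,
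$$E_0g((t-d)_+)\le2t\rho\,(1/8+\lambda)\le tV/2\le E_0\psi/2 .$$
By (2.5), it is enough to prove $E_0\psi\ge2\lambda tg(1-t)$.

Let $\eta=\sup_{0<x\le m}h(2x)/h'(x)$, which tends to $0$ by **B**. Then $g(2x)\le(\eta/m)g'(x)$ on $(0,1]$, and
$$\psi(d)=\int_0^{\min(t,d)}g'(d-s)\,ds\ge\frac{mt}{2\eta}\,g((2d-t)_+).$$
Put $s=1-t\in[1/2,1]$. Jensen's inequality and (2.4) yield $E_0\psi\ge\frac{mt}{2\eta}g(s-2\lambda)$. By convexity and the bound on $g(2x)$,
$$g'(s)\le6g(4s/3)\le6(\eta/m)g'(2s/3)\le72(\eta/m)g(5s/6).$$
Since $5s/6\le s-2\lambda$, it follows that
$$g(s)\le g(s-2\lambda)+2\lambda g'(s)\le(1+144K\eta)\,g(s-2\lambda).$$
Once $144K\eta\le1$, we obtain $E_0\psi\ge36\lambda tg(1-t)$.

*Case 2: $g(1-t)<8\rho$.* Put $b(d)=\min\{g(1-d),2\rho\}$. We claim that
$$g(|d-t|)\le(1-t)g(d)+tb(d)-t\rho\min(d,1-d).\tag{2.6}$$
For $d\ge t$ we have $g(d-t)\le(1-t/d)g(d)$, so it suffices that
$$(1-d)g(d)/d+b(d)\ge\rho\min(d,1-d).$$
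This holds because $b(d)\ge\rho$ for $d\le1/2$ and $g(d)/d\ge2\rho$ for $d\ge1/2$. For $d<t$, convexity gives $g(t-d)\le\frac{t-d}{1-d}b(d)$, and
$$\Big(t-\frac{t-d}{1-d}\Big)b(d)\ge d(1-t)\rho\ge td\rho .$$
This proves (2.6). Since $E_0b(d)\le V+2\rho\lambda$, (2.5) gives
$$R(t,d)\le V+t\rho\,[10\lambda-E_0\min(d,1-d)].$$

Suppose that $E_0\min(d,1-d)<10\lambda$, and let $x=100\lambda$. Then $P_0(x<d<1-x)\le1/10$. By (2.4) and **F**, both $P_0(d\ge1-x)$ and $P_1(d\le x)$ are at least $2/5-101\lambda$, which exceeds $1/3$ for small $m$. Lemma 1 gives $g'((1-x)-)/g'(x)\le1+3\lambda$, and hence
$$h'(m/2)/h'(100Km^2)\le1+3Km .$$
For small $m$ this contradicts (2.1). ∎

For $0<\lambda<1$, define the *erasure family* on $\{0,*,1\}$ by the probabilities $\lambda(1-t)$, $1-\lambda$ and $\lambda t$. It is $K$-Lipschitz. Let $u$ solve $\ell_0(u)=\ell_1(u)$. The only endpoint rule is $d(0)=0$, $d(*)=u$, $d(1)=1$, and
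$$V=(1-\lambda)\ell_0(u),\qquad R(t,d)=(1-\lambda)\ell(t,u)+\lambda t\ell(t,1)+\lambda(1-t)\ell(t,0).\tag{2.7}$$

**LEMMA 4.** *If **B** fails, then for some $K$ the erasure family is bad on $\Theta_m$ for arbitrarily small $m$.*

*Proof.* Under **L3**, (2.2) shows that $mH/G$ stays away from $0$ along a sequence $m\to0$. By (2.7), $V\le G$ and $R(1/2,d)\gtrsim KmH$, with a constant independent of $K$. So $R(1/2,d)>V$ if $K$ is large.

Under **L3′**, there is $K$ with $Kh(m)>h'(m/2)$ along a sequence $m\to0$. Here $u=1/2$, and for small $t>0$,
$$R(t,d)-V\ge tm\,[Kh(m(1-t))-h'(m/2)]>0 .$$
In both cases Theorem 1(c) applies. ∎

**LEMMA 5.** *If **B** holds and **A** fails, then for some $K$ and arbitrarily small $m$ there is a $K$-Lipschitz family on $\{0,1\}$ which is bad on $\Theta_m$.*

*Proof.* Under either **L3** or **L3′** we have $\varepsilon(x)\to0$. Since $Q_C$ is nonincreasing in $C$, there are $C$ and a sequence $z\to0$ with $Q_C(z)\le1+C\varepsilon$. Here and below $\varepsilon$ and $\varepsilon_\pm$ are evaluated at $z$. All implied constants are independent of $K$. We fix $K$ first and then take $z$ small.

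Define $m$ by $m\max_{\Theta_m}c=z$, so that $z(1-\kappa m)\le mc_t\le z$. Put
$$\alpha=zh_-'(z),\qquad\gamma=zh_+'(z),\qquad\Gamma=\alpha+\gamma,\qquad r=\alpha\gamma/\Gamma .$$
Both factors of $Q_C(z)$ lie in $[1,1+C\varepsilon]$. Integration gives
$$(1-C\varepsilon)\gamma s-C\gamma\varepsilon_+\le h_+(zs)\le\gamma s\qquad(0\le s\le1),$$
and the analogous bounds for $h_-$. In particular $h_+(z)\asymp\gamma$ and $h_-(z)\asymp\alpha$, whence
$$\gamma\varepsilon_+\asymp\alpha\varepsilon_-\asymp r\varepsilon\asymp m\Gamma.\tag{2.8}$$
With $\ell^*(t,d)=\gamma(t-d)_++\alpha(d-t)_+$ we obtain, for a constant $C_2$,
$$(1-C_2\varepsilon)\ell^*-C_2m\Gamma\le\ell\le\ell^*.\tag{2.9}$$
Let $R^*$ denote the risk under $\ell^*$.

Take $P_t\{1\}=\pi_t=(1-\lambda)\gamma/\Gamma+\lambda t$. Then $\alpha\pi_0=\gamma(1-\pi_1)=(1-\lambda)r$, so the rule $d(X)=X$ shows that $V\le(1-\lambda)r$. Also $V>0$ by (1.2).

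Let $d$ be any endpoint rule, and write $d(0)=e_0$ and $d(1)=1-e_1$. By (2.8) and (2.9), $R^*(i,d)=V+O(m\Gamma)$ for $i=0,1$. Direct computation then gives
$$\alpha e_0-\gamma e_1=R^*(0,d)-R^*(1,d)=O(m\Gamma).\tag{2.10}$$

Let $x=4C\varepsilon_-$ and $y=1-4C\varepsilon_+$. Suppose that $d(0)\ge x$ and $d(1)\le y$. Apply Lemma 1 with $U=\{1\}$, $U'=\{0\}$ and the roles of $x$ and $y$ exchanged. It gives
$$1+\frac{\lambda\Gamma}{r}\le\frac{\pi_1(1-\pi_0)}{\pi_0(1-\pi_1)}\le\frac{S_+(y)}{S_-(x)}\le Q_C(z)\le1+C\varepsilon .$$
Since $\lambda\Gamma/r\asymp K\varepsilon$, this is impossible for large $K$. Hence one of $\alpha e_0$ and $\gamma e_1$ is $O(m\Gamma)$, and by (2.10) both are.

For small $z$, the numbers
$$(1-\pi_{1/2})\gamma=(1-\lambda)r+\lambda\gamma/2,\qquad\pi_{1/2}\alpha=(1-\lambda)r+\lambda\alpha/2$$
are at most $2r\le2\min(\alpha,\gamma)$. Therefore
$$R^*(1/2,d)\ge(1-\pi_{1/2})\gamma(\tfrac12-e_0)+\pi_{1/2}\alpha(\tfrac12-e_1)\ge(1-\lambda)r+\lambda\Gamma/4-O(m\Gamma).$$
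By (2.8) and (2.9),
$$R(1/2,d)\ge V+Km\Gamma/8-O(m\Gamma).$$
This exceeds $V$ for large $K$, and Theorem 1(c) applies. ∎

**LEMMA 6.** *Suppose that for a fixed $K$ and arbitrarily small $m$ there is a $K$-Lipschitz family $P^{(m)}_\theta$ on a finite set which is bad on $\Theta_m$. Then a single $K$-Lipschitz family is bad on $\Theta_{m_j}$ for a sequence $m_j\to0$.*

*Proof.* Choose such lengths with $m_{j+1}\le m_j/2$. Let $\tau_j(\theta)$ be the point of $[\theta_0+m_{j+1},\theta_0+m_j]$ nearest to $\theta$, and set
$$P_\theta=\bigotimes_{j\ge1}P^{(m_j)}_{\tau_j(\theta)} .$$
This family is $K$-Lipschitz, because $\sum_j|\tau_j(\theta)-\tau_j(\theta')|\le|\theta-\theta'|$.

On $\Theta_{m_j}$ the factors with index below $j$ are constant. The $j$th factor is within $Km_{j+1}$ of $P^{(m_j)}_\theta$. The product of the later factors is within $Km_{j+1}$ of its value at $\theta_0$. So $P_\theta$ is within $2Km_{j+1}$ of the product of $P^{(m_j)}_\theta$ and a fixed measure.

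A fixed factor changes neither $V$ nor any Bayes risk, since it can be averaged out by Jensen's inequality (compare [10]). The remaining perturbation changes them by at most $2Km_{j+1}\max_{\Theta_{m_j}^2}L$. Badness is a strict inequality, so it is preserved if $m_{j+1}$ is chosen small enough after $m_j$. ∎

*Proof of Theorem 2.* Lemmas 2 and 3 with Theorem 1 show that (iii) implies (i), and (i) clearly implies (ii). If (iii) fails, Lemmas 4–6 show that (ii) fails. ∎

**LEMMA 7.** *Let $p\ge2$, $q=p-1$ and $0\le t\le1/2$. Put $s=1-2t$, $w=(1-s^q)/2$ and $\Delta=2^{-p}(1-s^p)$. Then for $0\le d\le1$,*
$$|d-t|^p+\Delta\le\min\{(1-w)d^p,\,(1-t)^p+\Delta\}+\min\{w(1-d)^p,\,t^p+\Delta\}.$$

*Proof.* If the first minimum equals $(1-t)^p+\Delta$, the claim is clear.

Suppose that the minima equal $(1-w)d^p$ and $t^p+\Delta$. The claim is clear for $d\le t$. For $d\ge t$ we have $(d-t)^p\le(1-t)^pd^p$, and $(1-t)^p\le((1+s)/2)^q\le1-w$, which suffices.

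In the remaining case put $v=2d-1$. We must show that $\Phi(v)\ge\Phi(0)=1-s^p$ on $[-1,1]$, where
$$\Phi(v)=\tfrac12(1+s^q)(1+v)^p+\tfrac12(1-s^q)(1-v)^p-|v+s|^p .$$
With $\varphi(x)=|x|^q\operatorname{sgn}x$ we have $\Phi'(v)=pJ(v,s)$, where
$$J(v,s)=\tfrac12(1+\varphi(s))(1+v)^q-\tfrac12(1-\varphi(s))(1-v)^q-\varphi(v+s).$$
Since $J(-v,-s)=-J(v,s)$, it suffices to prove $J(v,s)\ge0$ for $0<v\le1$ and $-1\le s\le1$.

For $q=1$ we have $J\equiv0$. Let $q>1$. Then $J(v,\pm1)=0$, and for $s\ne0$,
$$\frac{\partial J}{\partial s}=q|s|^{q-1}\big[\mu-|1+v/s|^{q-1}\big],\qquad\mu=\tfrac12\big((1+v)^q+(1-v)^q\big).$$
Here $1\le\mu\le(1+v)^{q-1}$. So the bracket is nonnegative on $[-1,-v/2]$, decreasing on $[-v/2,0)$ and nonpositive on $(0,1]$. Thus $J(v,\cdot)$ first increases and then decreases, which gives $J\ge0$. ∎

*Proof of Theorem 3.* (i) The hypothesis gives
$$\ell(t,d)\le(1-t)\ell_0(d)+t\ell_1(d)-km^2t(1-t)/2.$$
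By (1.1), $R(t,d)\le V+t(1-t)(\lambda H-km^2/2)\le V$, and Theorem 1 applies.

(ii) Divide the loss by $m^p$, and assume $\lambda\le p/(p+2^{p-1})$. By symmetry let $t\le1/2$. Take $E_t$ in Lemma 7. Compare the expectation of the first minimum with that under $P_0$, and of the second with that under $P_1$. This gives
$$R(t,d)-V\le\lambda\,[t(1-t)^p+(1-t)t^p]-(1-\lambda)\Delta .$$
The bracket is at most $t(1-t)^{p-1}$, since $t^{p-1}\le t(1-t)^{p-2}$. By convexity of $x^{p-1}$,
$$1-s^p=p\int_s^1x^{p-1}\,dx\ge2pt(1-t)^{p-1}.$$
Hence
$$R(t,d)-V\le t(1-t)^{p-1}\,[\lambda-(1-\lambda)p2^{1-p}]\le0 .$$
Conversely, let $p/(p+2^{p-1})<\lambda<1$. The risk (2.7) has derivative $\lambda-(1-\lambda)p2^{1-p}>0$ at $t=0$, so the erasure family is bad. If $Km\ge1$, use a smaller Lipschitz constant.

(iii) Let $\sigma=h''(0)c(\theta_0)^2$. As $m\to0$, uniformly in the arguments,
$$\partial^2L/\partial\theta^2=\sigma+o(1),\qquad\ell(t,d)=\tfrac12\sigma m^2((t-d)^2+o(1)).$$
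Fix $\zeta\in(0,1)$ and let $K$ be large. Part (i) applies whenever $2Km\le1-\zeta$. If $2Km=1+\zeta$, then $u\to1/2$ in (2.7), and
$$R(1/2,d)-V=\tfrac18\sigma m^2(\zeta+o(1))>0.$$
So the erasure family is bad. ∎

**Remark.** For $1<p<2$, Theorem 3(i) gives the sufficient condition $Km\le p(p-1)/4$. We have not determined the best constant in this range.

## 3. Examples

**Losses.** Theorem 2 gives the following table, in which $c\equiv1$.

| $h(x)$ near $0$ | Theorem 2(i) holds if and only if |
|---|---|
| $\lvert x\rvert^p$, $p\ge1$ | $p>1$ |
| $\lvert x\rvert+\lvert x\rvert^q$, $q>1$ | $q<2$ |
| $x^p$ for $x\ge0$ and $\lvert x\rvert^q$ for $x<0$, with $p,q\ge1$ | $\lvert p-q\rvert<1$ and $\max(p,q)>1$ |
| $\exp(-\tau\log^2\lvert x\rvert)$, $\tau>0$ | $\tau\le1/\log4$ |

The first row is immediate from (2.1). In the second, the expression (2.1) is asymptotic to $qx^{q-2}$. In the third, $\varepsilon(x)\asymp x^{1-|p-q|}$, and under **B** we have $Q_C\to\infty$ unless $p=q=1$. In the fourth, **A** holds and $h(2x)/h'(x)\asymp x^{1-\tau\log4}/|\log x|$.

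So a kink at zero is allowed, as in $|x|+|x|^{3/2}$. On the other hand, the conclusion can fail for a strongly convex loss (second row), and for a strictly convex loss of class $C^\infty$ (fourth row).

**A Hölder model.** Condition **F** cannot be relaxed to Hölder continuity for any loss satisfying **L1** and **L2**. Let $X$ be Bernoulli with success probability $(\theta-\theta_0)^\nu$, where $0<\nu<1$ and $m<1$. By Theorem 1(a), the endpoint rule is unique, with $d(1)=1$ and $d(0)=u'<1$. Then
$$R(t,d)-V=(mt)^\nu\,[\ell(t,1)-\ell(t,u')]+O(t),$$
which is positive for small $t$. The family is therefore bad on $\Theta_m$ for every $m<1$.

**The uniform distribution.** Consider the example of [4, Section 3]: a sample of size $n$ from $U(0,\theta)$, with $\theta\ge\theta_0>0$, and the LINEX loss $e^{c(\theta-a)}-c(\theta-a)-1$ with a constant $c>0$. For $\theta<\theta'$ the total variation distance is $1-(\theta/\theta')^n$, so $K=n/\theta_0$. Theorem 3(i) applies with $k=c^2e^{-cm}$. A two-point prior is least favourable whenever
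$$4n(\cosh cm-1)\le\theta_0c^2me^{-cm}.\tag{3.1}$$
As $n\to\infty$, this allows lengths up to $(1+o(1))\theta_0/(2n)$.

The length $M$ obtained in [4] solves
$$n(n+1)cM=n(1-e^{-cM})+c^2\theta_0^2e^{-cM},$$
so $M\le c\theta_0^2/n^2$. The order thus improves from $n^{-2}$ to $n^{-1}$, although the earlier bound can be the larger one when $c\theta_0$ is large relative to $n$. Table 1 compares the two.

**Table 1.** Guaranteed lengths for $\theta_0=1$; the values from (3.1) are rounded down

| $n$ | $c$ | from [4] | from (3.1) |
|---|---|---|---|
| 5 | 0.2 | 0.008 | 0.098 |
| 5 | 1 | 0.038 | 0.091 |
| 5 | 3 | 0.090 | 0.078 |
| 10 | 0.2 | 0.002 | 0.049 |
| 10 | 1 | 0.010 | 0.047 |
| 10 | 3 | 0.028 | 0.043 |

## References

[1] G. Bader and W. Bischoff, *Old and new aspects of minimax estimation of a bounded parameter*, in: Mathematical Statistics and Applications: Festschrift for Constance van Eeden, IMS Lecture Notes Monogr. Ser. 42, 2003, 15–30.

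[2] W. Bischoff, *Minimax and Γ-minimax estimation for functions of the bounded parameter of a scale parameter family under $L_p$-loss*, Statist. Decisions 10 (1992), 45–61.

[3] W. Bischoff and W. Fieger, *On least favorable two point priors and minimax estimators under absolute error loss*, Metrika 40 (1993), 283–298.

[4] A. Boratyńska, *Two-point priors and minimax estimation of a bounded parameter under convex loss*, Appl. Math. (Warsaw) 32 (2005), 145–153.

[5] G. Casella and W. E. Strawderman, *Estimating a bounded normal mean*, Ann. Statist. 9 (1981), 870–878.

[6] A. DasGupta, *Bayes minimax estimation in multiparameter families when the parameter space is restricted to a bounded convex set*, Sankhyā Ser. A 47 (1985), 326–332.

[7] C. van Eeden and J. Zidek, *Minimax estimation of a bounded scale parameter for scale-invariant squared-error loss*, Statist. Decisions 17 (1999), 1–30.

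[8] J. Eichenauer-Herrmann and W. Fieger, *Minimax estimation under convex loss when the parameter interval is bounded*, Metrika 39 (1992), 27–43.

[9] J. Eichenauer-Herrmann and K. Ickstadt, *Minimax estimators for a bounded location parameter*, Metrika 39 (1992), 227–237.

[10] J. L. Hodges, Jr. and E. L. Lehmann, *Some problems in minimax point estimation*, Ann. Math. Statist. 21 (1950), 182–197.

[11] É. Marchand and W. E. Strawderman, *Estimation in restricted parameter spaces: a review*, in: A Festschrift for Herman Rubin, IMS Lecture Notes Monogr. Ser. 45, 2004, 21–44.

[12] J. L. Montiel Olea and E. Zubova, *Approximate minimax estimation of a bounded normal mean via stochastic mirror ascent*, arXiv:2607.05350 (2026).
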